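# The Price of Cluster Size in Disease-Free Quantile Residual Lifetime Regression under Heavy Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal quantile residual lifetime regression for multivariate failure times conditions on one event not having occurred by a landmark time. We study the version that conditions on none of the $m$ events of a cluster having occurred. The dependence is unspecified, the censoring times are independent and identically distributed, and the probability of follow-up to the landmark may be as small as a given $g<1/2$. Under standard regularity conditions, we determine how the minimax risk for the regression coefficients from $n$ clusters depends on $c=m/\log n$. There is an explicit critical value $c_*$. When $c$ stays below and away from $c_*$, the risk has exact order $n^{-1/2}\{4g(1-g)\}^{-m/2}$. When $c$ is bounded and stays above and away from $c_*$, it has exact order $n^{-\kappa(c)}(\log n)^{-1/2}$. The function $\kappa$ is explicit and gives the exponent of the risk whenever $m=n^{o(1)}$. The lower bounds use distributions with identical margins, and the upper bounds come from a weighted estimating equation. The same formulas hold for lossy population recovery, where the sharp exponent had been obtained for dimensions of order at least $\log^2 n$.

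## 1 Introduction

Cohort studies often follow each subject for several diseases. A natural question at a follow-up time $t_0$ is how risk factors affect the remaining time to each disease among subjects who are still disease-free. Quantile residual lifetime (QRL) regression answers such questions on the time scale and tolerates censoring. It was developed for a single failure time by Jung et al. (2009) and Li et al. (2016), among others.

Yu, Xiang and Jeong (2025) extended QRL regression to multivariate failure times, motivated by disease-free participants in the Framingham heart study. They assume independent and identically distributed censoring times and leave the dependence among failure times unspecified. They obtain a root-$n$ consistent estimator, and remark that the cluster size may grow as a power of $n$ below $1/5$.

The term "disease-free" has two readings. In their marginal model it means free of the disease being predicted, so a subject may already have had all the others. It can also mean free of every disease under study, and the two readings can give covariate effects of opposite sign. We ask how far their root-$n$ theory extends to the second reading. The obstacle is that one censored component is enough to hide whether a cluster is disease-free.

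Existing results cover two extremes. For a fixed cluster size, joint survival probabilities are estimable at the root-$n$ rate; see Dabrowska (1988) and van der Laan (1996) for the bivariate case. Very large clusters are related to *lossy population recovery* (Dvir et al., 2012; Moitra and Saks, 2013). There one estimates the probability that a random binary string of length $m$ is zero, when each bit is seen with probability $g$. Polyanskiy et al. (2017) showed that the worst case over $m$ has rate $n^{-1/2}$ if $g\ge 1/2$, and $n^{-g/\{2(1-g)\}}$ up to logarithmic factors if $g<1/2$. In the form given by Polyanskiy and Wu (2019), the lower bound needs $m$ of order at least $\log^2n$. De et al. (2017) have a lower bound for logarithmic length and small $g$, with an unspecified constant in the exponent. To our knowledge, the sharp rate between the two extremes has not been found.

In this paper we find that rate for $g<1/2$. At first, each additional member multiplies the squared risk by $1/\{4g(1-g)\}$, up to overall constants. This continues until $m$ reaches an explicit multiple of $\log n$. Beyond that point the exponent follows an explicit curve, and a factor $(\log n)^{-1/2}$ appears. Our upper and lower bounds agree up to constants on both sides of the transition when $m=O(\log n)$. They agree in the exponent whenever $m=n^{o(1)}$.

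Section 2 introduces the model and the estimator. Section 3 states the minimax rates, Section 4 evaluates them numerically, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Data and disease-free QRL regression model

We observe $n$ independent and identically distributed clusters of size $m\ge2$. Member $j$ of cluster $i$ has failure time $T_{ij}$ and a covariate vector $X_{ij}$ of fixed dimension, whose first entry is one. The data are $X_{ij}$, $Y_{ij}=\min(T_{ij},C_{ij})$ and $\Delta_{ij}=I(T_{ij}\le C_{ij})$. The censoring times $C_{ij}$ are independent of one another and of all failure times and covariates. They have a common unknown survival function $G$.

Fix $t_0>0$ and $\tau\in(0,1)$, and let $A_i=\{T_{ik}>t_0\text{ for all }k\}$. The disease-free QRL model is

$$
\Pr\{\log(T_{ij}-t_0)\le X_{ij}^T\alpha_0\mid A_i,X_{ij}\}=\tau,\qquad j=1,\dots,m. \tag{1}
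$$

The marginal model of Yu et al. (2025) has $\{T_{ij}>t_0\}$ in place of $A_i$.

**Remark 1.** Take pairs with a shared covariate $x\in[0,1]$, and let each member fail before $t_0$ independently with probability $3/4$. Let $e$ be an independent uniform variable on $[-5,5]$. Give a survivor the log residual lifetime $x+e$ if both members survive, and $-x+e$ otherwise. Both models hold at $\tau=1/2$. The disease-free slope is $1$, while the marginal slope is $-1/2$.

### 2.2 Estimation procedure

Let $g\in(0,1)$ be a known lower bound for $G(t_0)$. We replace the unobserved indicator of $A_i$ by a weight with approximately the right conditional mean.

An *erased record* of $z\in\{0,1\}^m$ is a vector $O\in\{0,1,*\}^m$. Each entry of $z$ is kept independently with probability $g$ and is otherwise replaced by $*$. Write $E_z$ for expectation under this mechanism, $|z|$ for the number of ones in $z$, $L$ for the number of kept entries and $K$ for the number of kept ones. A *weight* is a real function $W$ of $O$. Put

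$$
\|W\|_*=\max_z(E_zW^2)^{1/2}+\max_z\sum_{k=1}^m\big|E_zW-E_z(W\mid O_k=*)\big|. \tag{2}
$$

The second term measures sensitivity to the estimation of $G$. For a function $f$ on $\{0,\dots,m\}$, define

$$
\mathcal N(f)=\min_W\Big\{\max_z\big|E_zW-f(|z|)\big|+n^{-1/2}\|W\|_*\Big\}. \tag{3}
$$

Then $\mathcal N$ is a seminorm, and the choice $W=0$ shows that $\mathcal N(f)\le\max|f|$.

Our default weight attains $\mathcal N(f_0)$, where $f_0(u)=I(u=0)$. It solves a convex program that depends only on $(n,m,g)$. For small clusters it will be enough to use

$$
W_0=(-1)^K(2g)^{-L}(2-2g)^{L-m}. \tag{4}
$$

This weight is a product over coordinates, and

$$
E_zW_0=I(z=0),\qquad E_zW_0^2=\{4g(1-g)\}^{-m}. \tag{5}
$$

To apply a weight to the data, compute the Kaplan–Meier estimator $\widehat G$ from the first members of $\lfloor n/2\rfloor$ clusters. Truncate it below at $g$ on $[0,t_0]$, and afterwards at the constant $\epsilon_0$ of Section 3.

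In each of the remaining $n'$ clusters, the status $Z_{ik}=I(T_{ik}\le t_0)$ is known if $Y_{ik}>t_0$ or $\Delta_{ik}=1$. In that case keep it with probability $g/\widehat G(Y_{ik}\wedge t_0)$. Record $*$ for every status that is not kept. Let $O_i^{(j)}$ be this record with its $j$th entry replaced by an independent symbol, equal to $0$ with probability $g$ and to $*$ otherwise. Define

$$
S(\alpha)=\frac1{n'm}\sum_i\sum_jW(O_i^{(j)})X_{ij}I(Y_{ij}>t_0)\left[\frac{\Delta_{ij}I\{Y_{ij}\le t_0+\exp(X_{ij}^T\alpha)\}}{\widehat G(Y_{ij})}-\frac{\tau}{\widehat G(t_0)}\right]. \tag{6}
$$

The estimator $\widehat\alpha$ minimizes $\|S(\alpha)\|$ over the parameter space. For $W\equiv1$, (6) is the estimating function of Yu et al. (2025), apart from normalization and sample splitting.

## 3 Asymptotic Properties

### 3.1 Minimax rates

Fix $B>1$ and a compact parameter space $\mathcal D$ with nonempty interior, and put $t_u=t_0+\exp(B\max_{\mathcal D}\|\alpha\|)$. Let $\epsilon_0>0$ be a sufficiently small constant that does not depend on $n$ or $m$.

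**Condition 1.** Model (1) holds with $\alpha_0\in\mathcal D$, and $\|X_{ij}\|\le B$.

**Condition 2.** $G$ is continuous, $G(t_0)\ge g$, $G(t_u)\ge\epsilon_0$ and $\Pr(T_{i1}>t_u)\ge\epsilon_0$.

**Condition 3.** Given $A_i$ and $X_{ij}$, the error $\log(T_{ij}-t_0)-X_{ij}^T\alpha_0$ has a density that is at least $\epsilon_0$ on $[-\epsilon_0,\epsilon_0]$. The smallest eigenvalue of $m^{-1}\sum_jE\{I(A_i)X_{ij}X_{ij}^T\}$ is at least $\epsilon_0$.

Conditions 1 and 2 place the target quantiles within follow-up. Condition 3 identifies $\alpha_0$. It also implies $\Pr(A_i)\ge\epsilon_0$, so the slow rates below are not caused by a shortage of disease-free clusters.

The minimax risk is

$$
R(n,m)=\inf_{\widetilde\alpha}\ \sup\ E\|\widetilde\alpha-\alpha_0\|.
$$

The infimum is over all estimators, possibly randomized, and the supremum is over all distributions satisfying Conditions 1–3. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or $m$, and $n$ is taken sufficiently large.

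**Lemma 1.** *Under Conditions 1–3, if $2\le m\le n^{1/5}$, then for every weight $W$,*

$$
E\|\widehat\alpha-\alpha_0\|\lesssim\max_z|E_zW-I(z=0)|+n^{-1/2}(1+\|W\|_*).
$$

*In particular, $R(n,m)\lesssim\mathcal N(f_0)+n^{-1/2}$.*

For $g\ge1/2$, the known unbiased weight $(1-1/g)^K$ of Dvir et al. (2012) has $\|W\|_*\le2$, so Lemma 1 gives the root-$n$ rate. From now on $g<1/2$.

For $0\le x<1$, define

$$
U(x)=(1+x)\log(1+x)+(1-x)\log(1-x),
$$

$$
y(x)=\frac{g+\sqrt{g^2+4(1-g)x^2}}2,\qquad H(x)=\log\frac{1-y(x)}{1-g}+x\log\frac{y(x)+x}{y(x)-x},
$$

and extend these functions continuously to $x=1$. Put

$$
x_*=\sqrt{1-2g},\qquad c_*=\Big\{x_*\log\frac{1+x_*}{1-x_*}-\log(2-2g)\Big\}^{-1}.
$$

For $c>c_*$, the equation $c\{H(x)-U(x)\}=1$ has a unique root $x_c$, which lies in $(0,x_*)$ by Lemma 4 in the Appendix. The exponent is

$$
\kappa(c)=\begin{cases}\tfrac12+\tfrac c2\log\{4g(1-g)\},&0<c\le c_*,\\[2pt] \tfrac c2\,U(x_c),&c>c_*.\end{cases} \tag{7}
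$$

**Theorem 1.** *(Exponent.) Let $g<1/2$ and $c=m/\log n$. Under Conditions 1–3, there is a constant $C$ such that, for $2\le m\le n^{1/5}$,*

$$
m^{-C}n^{-\kappa(c)}\le R(n,m)\le m^{C}n^{-\kappa(c)}.
$$

*Hence $R(n,m)=n^{-\kappa(c)+o(1)}$ whenever $m=n^{o(1)}$.*

**Theorem 2.** *(Exact orders.) In the setting of Theorem 1, fix $\eta>0$. The following hold with constants that may depend on $\eta$.*

*(a) If $c\le c_*-\eta$, then*

$$
R(n,m)\asymp n^{-1/2}\{4g(1-g)\}^{-m/2}.
$$

*This order is attained by $\widehat\alpha$ with the weight (4).*

*(b) If $c_*+\eta\le c\le1/\eta$, then*

$$
R(n,m)\asymp\frac{n^{-\kappa(c)}}{\sqrt{\log n}}.
$$

*This order is attained by $\widehat\alpha$ with the default weight.*

The proofs expand $f_0$ in discrete Chebyshev polynomials, which are special Hahn polynomials. It is known that Hahn polynomials diagonalize beta-binomial and hypergeometric sampling. See Diaconis et al. (2008) and, for recent uses, Lee and Kennedy (2026) and Williamson (2026). Pairing a bias–variance program such as (3) with a two-point bound follows Polyanskiy et al. (2017) and Polyanskiy and Wu (2019).

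The expansion alone gives Theorem 1, and removing the powers of $m$ takes two further steps. For part (a), we truncate a signed product measure to a band of polynomial degrees. For part (b), we control one combination of neighboring polynomials through its size and a different combination through its variance, and then solve the resulting recursions.

**Remark 2.** Each lower bound comes from two distributions with the same $G$ and the same law of $(T_{ij},X_{ij})$ for every $j$. Both satisfy the marginal model. Thus exact knowledge of the margins and of the censoring law would not improve the rates. Adding members that never fail before $t_0$ carries each lower bound over to larger clusters. Hence, for $g<1/2$, the root-$n$ rate is attainable only when $m$ is bounded.

**Remark 3.** The exponential cost also occurs under shared frailty. Restrict the model to clusters whose members are independent and identically distributed given a latent variable. For $2\le m\le\log n/H(x_*)$, the minimax risk is still at least $m^{-C}n^{-1/2}\{4g(1-g)\}^{-m/2}$. This is proved at the end of the Appendix.

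### 3.2 Lossy population recovery

Let $R_0(n,m)$ be the minimax root mean squared error for estimating $\Pr(Z=0)$ from erased records of $n$ independent copies of $Z$. The law of $Z$ on $\{0,1\}^m$ is arbitrary.

**Corollary 1.** *For $g<1/2$, the rates in Theorems 1 and 2 hold for $R_0(n,m)$, in the same ranges of $m$.*

The expansions $U(x)=x^2+x^4/6+O(x^6)$ and $H(x)=x^2/g+(3g-2)x^4/(6g^3)+O(x^6)$ give

$$
\kappa(c)=\frac g{2(1-g)}+\frac{2-g}{12(1-g)^2\,c}+O(c^{-2}),\qquad c\to\infty.
$$

The exponent of Polyanskiy et al. (2017) is therefore the limit of the curve (7).

## 4 A numerical illustration

Table 1 evaluates the formulas above; no simulation is involved. The complete-case weight uses only records in which every entry is kept and equals zero. Its largest second moment is $g^{-m}$, compared with $\{4g(1-g)\}^{-m}$ for the weight (4).

**Table 1.** Variance factors per member, critical values and exponents.

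| $g$ | $1/g$ | $1/\{4g(1-g)\}$ | $c_*$ | $\kappa(c_*)$ | $\kappa(\infty)$ |
|---|---|---|---|---|---|
| 0.4 | 2.50 | 1.04 | 4.03 | 0.418 | 0.333 |
| 0.3 | 3.33 | 1.19 | 1.65 | 0.356 | 0.214 |
| 0.2 | 5.00 | 1.56 | 0.89 | 0.302 | 0.125 |
| 0.1 | 10.00 | 2.78 | 0.50 | 0.244 | 0.056 |

Ordinary study sizes lie on this logarithmic scale. For example, $(n,m)=(200,10)$ gives $c\approx1.9$. At $g=0.2$ and $c=2$ we find $x_c\approx0.447$ and $\kappa(c)\approx0.207$. The bound for the unbiased weight (4) has exponent $0.054$ there, and the dimension-free exponent is $0.125$. Neither describes the attainable rate.

## 5 Discussion

The marginal and disease-free QRL models differ only in their conditioning event. Under heavy independent censoring, that change makes the cluster size determine the rate of convergence. Our results concern the disease-free model and do not contradict the theorems of Yu et al. (2025) for the marginal one.

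Two assumptions matter in applications. First, the relevant quantity is the probability of follow-up to the landmark, and not the overall censoring rate. The slow rates therefore concern late landmarks. Second, censoring is independent within clusters. If all members share one censoring time, disease-free status is known for every cluster followed to $t_0$, and the difficulty studied here does not arise.

Some questions remain open. When $c\to c_*$ or $c\to\infty$, we determine the risk only up to powers of $m$. Our estimator uses the bound $g$, sample splitting and auxiliary randomization. We have not studied adaptation to $g$ or the construction of confidence intervals.

## Appendix: Technical Proofs

### A.1 The risk of the estimator

*Proof of Lemma 1.* Let $\varepsilon=\sup_{t\le t_u}|\widehat G(t)-G(t)|$. Bitouzé et al. (1999) show that the Kaplan–Meier estimator from $n_1$ observations satisfies

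$$
\Pr\Big\{\sqrt{n_1}\sup_t\Pr(T_{11}>t)\,|\widehat G(t)-G(t)|>\lambda\Big\}\le2.5\,e^{-2\lambda^2+C\lambda}
$$

for all $\lambda>0$ and an absolute constant $C$. Our truncation does not increase the error on $[0,t_u]$. By Condition 2, $E\varepsilon^2\lesssim n^{-1}$, and hence $\Pr(\varepsilon>n^{-1/4})\lesssim n^{-1/2}$. Since $\mathcal D$ is bounded, we may work on the event $\{\varepsilon\le n^{-1/4}\}$, where $m\varepsilon\le1$.

Condition on $\widehat G$ and on the failure times and covariates of cluster $i$. Let $z$ be $(Z_{i1},\dots,Z_{im})$ with its $j$th entry set to zero. The indicators $V_k$ that entry $k$ of $O_i^{(j)}$ is kept are independent. Their means are $g_j=g$ and

$$
g_k=g\,G(T_{ik}\wedge t_0)/\widehat G(T_{ik}\wedge t_0),\qquad k\ne j,
$$

so $|g_k-g|\le\varepsilon$. The likelihood ratio with respect to an erased record of $z$ is $\prod_k(1+\omega_k)$, where $\omega_k=(g_k-g)(V_k-g)/\{g(1-g)\}$. This ratio is bounded and equals $1+\sum_k\omega_k+O(m^2\varepsilon^2)$. Moreover,

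$$
E_z(W\omega_k)=g^{-1}(g_k-g)\{E_zW-E_z(W\mid O_k=*)\}.
$$

Thus $W(O_i^{(j)})$ has conditional second moment $O(\|W\|_*^2)$. Its conditional mean differs from $I(z=0)$ by at most a constant times

$$
\beta=\max_z|E_zW-I(z=0)|+(\varepsilon+m^2\varepsilon^2)\|W\|_*.
$$

The remaining factor in the $(i,j)$ term of (6) is bounded. It is conditionally independent of the weight, because it involves only the censoring time $C_{ij}$. Uniformly in $\alpha$, its conditional mean is within $O(\varepsilon)$ of

$$
X_{ij}I(T_{ij}>t_0)\big[I\{T_{ij}\le t_0+\exp(X_{ij}^T\alpha)\}-\tau\big].
$$

Since $I(z=0)I(T_{ij}>t_0)=I(A_i)$, we obtain $\sup_\alpha\|E\{S(\alpha)\mid\widehat G\}-\Psi(\alpha)\|\lesssim\beta+\varepsilon$, where

$$
\Psi(\alpha)=\frac1m\sum_jE\Big(I(A_i)X_{ij}\big[I\{T_{ij}\le t_0+\exp(X_{ij}^T\alpha)\}-\tau\big]\Big).
$$

For fixed $j$, the terms of (6) are independent across clusters given $\widehat G$. They depend on $\alpha$ only through the indicator of a half-space in $(\log(Y_{ij}-t_0),X_{ij})$. For a fixed function $F$ multiplied by indicators from a VC class, the expected uniform deviation of the sample mean is $O(\|F\|_{L^2}n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Applying this for each $j$ and averaging gives

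$$
E\Big\{\sup_\alpha\|S(\alpha)-\Psi(\alpha)\|\,\Big|\,\widehat G\Big\}\lesssim\beta+\varepsilon+n^{-1/2}\|W\|_*.
$$

By Condition 3, each conditional error distribution function $F_e$ satisfies $u\{F_e(u)-\tau\}\ge\epsilon_0|u|\min(|u|,\epsilon_0)$. The right side is at least a constant times $u^2$ on bounded sets. Hence $(\alpha-\alpha_0)^T\Psi(\alpha)\gtrsim\|\alpha-\alpha_0\|^2$ on $\mathcal D$, and

$$
\|\widehat\alpha-\alpha_0\|\lesssim\|\Psi(\widehat\alpha)\|\le2\sup_\alpha\|S(\alpha)-\Psi(\alpha)\|.
$$

The lemma follows because $E(\varepsilon+m^2\varepsilon^2)\lesssim n^{-1/2}$. ∎

### A.2 A two-point bound

For a signed measure $\nu$ on $\{0,1\}^m$, let $\bar\nu$ be the induced measure on erased records. For a probability measure $q$ with $\nu\ll q$, put

$$
\chi(\nu;q)=\sum_o\bar\nu(o)^2/\bar q(o),
$$

with $0/0=0$. The square root of $\chi$ is a seminorm in $\nu$, and

$$
\chi\{\nu+\nu';(q+q')/2\}\le4\chi(\nu;q)+4\chi(\nu';q'). \tag{A.1}
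$$

Call $\nu$ *balanced* if $\sum_z\nu(z)=0$ and $\sum_zz_j\nu(z)=0$ for every $j$.

**Lemma 2.** *For every nonzero balanced $\nu\ll q$,*

$$
R(n,m)\gtrsim\frac{|\nu(0)|}{\|\nu\|_1+\{n\chi(\nu;q)\}^{1/2}}.
$$

*The bound comes from two distributions with the properties stated in Remark 2.*

*Proof.* Rescale $\nu$ so that the denominator is $1/3$. Let $\pi=q/3+|\nu|+(2/3-\|\nu\|_1)\delta_0$, where $\delta_0$ is the point mass at zero. This probability measure satisfies

$$
\pi\ge|\nu|,\qquad\pi(0)\ge1/3,\qquad\chi(\nu;\pi)\le1/(3n). \tag{A.2}
$$

For $s=0,1$, define a distribution $\mathbb P_s$ as follows. Draw $(Z,\xi)\in\{0,1\}^m\times\{-1,1\}$ with probabilities $\{\pi(z)+s\xi\nu(z)\}/2$. Independently, draw the $X_j$ from a fixed admissible law with a nonsingular second moment matrix, independently across $j$. Take $G(t)=g^{t/t_0}$.

Fix a unit vector $v$, an interior point $\alpha^\circ$ of $\mathcal D$, and $0<b\le1/(2B)$ such that the closed ball of radius $b$ about $\alpha^\circ$ lies in $\mathcal D$. Let $F$ be the uniform distribution function on $[-\tau M,(1-\tau)M]$, for a large constant $M$. Put $\psi(e)=\min\{1,(2-|e|)_+\}$.

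Given $Z$, $\xi$ and the covariates, the failure times are independent. If $Z_j=1$, then $T_j$ is uniform on $(t_0-h,t_0)$, for a small $h$ chosen below. If $Z_j=0$, then $\log(T_j-t_0)-X_j^T\alpha^\circ$ has distribution function

$$
F(e)-\xi b(v^TX_j)\psi(e)/M.
$$

Its density is at least $1/(2M)$ on the support of $F$.

Given $Z=0$, the mean of $\xi$ is $\theta_s=s\nu(0)/\pi(0)\in[-1,1]$. On $[-1,1]$, the resulting mixture distribution function equals $\tau+(e-\theta_sbv^TX_j)/M$. Hence (1) holds with $\alpha_0=\alpha^\circ+\theta_sbv$. Conditions 1–3 hold for a sufficiently large fixed $M$ and a sufficiently small fixed $\epsilon_0$. The two coefficient vectors are at distance at least $b|\nu(0)|$.

Because $\nu$ is balanced, $\xi$ is a fair sign independent of each single $Z_j$ under both distributions. Their margins therefore agree, and both satisfy the marginal model with coefficient $\alpha^\circ$.

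Now let $O_j=Z_j$ if $C_j>t_0-h$, and $O_j=*$ otherwise. In the latter case $(Y_j,\Delta_j)=(C_j,0)$ whatever the value of $Z_j$. The observed cluster can thus be generated from $(O,\xi)$ by a random mechanism that does not depend on $s$.

The chi-squared divergence between the two laws of $(O,\xi)$ is $\chi(\nu;\pi)$, computed with $G(t_0-h)$ in place of $g$. By continuity and (A.2), it is at most $1/(2n)$ for small $h$. The total variation distance between the two samples is then at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. Le Cam's two-point inequality gives $R(n,m)\ge b|\nu(0)|/4$. ∎

### A.3 The exponent

For integers $0\le r\le\ell$ and $0\le u\le\ell$, let

$$
Q_r(u;\ell)=\sum_{i=0}^r(-1)^i\binom ri\binom{r+i}i\frac{\binom ui}{\binom\ell i},\qquad d_r(\ell)=\prod_{i=0}^{r-1}\frac{\ell-i}{\ell+2+i}. \tag{A.3}
$$

Set both to zero when $r>\ell$. The $Q_r$ are the Hahn polynomials with parameters $(0,0)$. We use their orthogonality relation and three-term recurrence (Koekoek et al., 2010, Section 9.5). For $r,r'\le\ell$ and $u=0,\dots,\ell$, these read

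$$
\frac1{\ell+1}\sum_{u=0}^\ell Q_r(u;\ell)Q_{r'}(u;\ell)=\frac{I(r=r')}{(2r+1)d_r(\ell)}, \tag{A.4}
$$

$$
(2r+1)(\ell-2u)Q_r(u;\ell)=a_r^+(\ell)Q_{r+1}(u;\ell)+a_r^-(\ell)Q_{r-1}(u;\ell), \tag{A.5}
$$

where $a_r^+(\ell)=(r+1)(\ell-r)$ and $a_r^-(\ell)=r(\ell+r+1)$. In particular, (A.4) gives

$$
Q_r(u;\ell)^2\le(\ell+1)/d_r(\ell). \tag{A.6}
$$

Abbreviate $Q_r=Q_r(\cdot\,;m)$ and $d_r=d_r(m)$. Recall that $L$ is binomial with parameters $(m,g)$, and put

$$
\mu_r=E\,d_r(L)\le d_r,\qquad\rho_r=\min\{d_r^{1/2},\,d_r(n\mu_r)^{-1/2}\},\qquad N_r=d_r\,\mathcal N(Q_r).
$$

Since $Q_r(0)=1$, (A.4) gives $f_0=\sum_r(2r+1)d_rQ_r/(m+1)$. Therefore

$$
\mathcal N(f_0)\le2\sum_{r=0}^mN_r. \tag{A.7}
$$

Given $L=\ell$, the count $K$ is hypergeometric. For $i\le\ell$, the ratio $\binom Ki/\binom\ell i$ then has mean $\binom{|z|}i/\binom mi$. Hence

$$
E_z\{Q_r(K;\ell)\mid L=\ell\}=Q_r(|z|),\qquad r\le\ell. \tag{A.8}
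$$

**Lemma 3.** *(a) $R(n,m)\gtrsim r^{1/2}m^{-1}\rho_r$ for $2\le r\le m$. (b) $N_r\lesssim m^2\rho_r$ for $0\le r\le m$.*

*Proof.* (a) From now on, let $q$ be the law of $m$ independent Bernoulli$(p)$ variables with $p$ uniform on $(0,1)$. Under $q$, $|Z|$ is uniform on $\{0,\dots,m\}$. Given $L=\ell$, the count $K$ is uniform on $\{0,\dots,\ell\}$. Put $\nu_r(z)=q(z)Q_r(|z|)$. By symmetry and (A.4), $\nu_r$ is balanced for $r\ge2$.

The ratio $\bar\nu_r/\bar q$ is $E_q\{Q_r(|Z|)\mid O\}$, which by symmetry is a function of $(K,L)$. Its inner products with the polynomials $Q_{r'}(\cdot\,;\ell)$ are given by (A.8) and (A.4). They show that it equals $d_r(L)Q_r(K;L)/d_r$. Consequently

$$
\nu_r(0)=\frac1{m+1},\qquad\|\nu_r\|_1^2\le\frac1{(2r+1)d_r},\qquad\chi(\nu_r;q)=\frac{\mu_r}{(2r+1)d_r^2}. \tag{A.9}
$$

Now apply Lemma 2.

(b) Consider a weight $W=w(L)Q_r(K;L)$, where $w(\ell)=0$ for $\ell<r$. By (A.8), $E_zW=Q_r(|z|)\,Ew(L)$. Conditioning on $O_k=*$ leaves the same experiment on $m-1$ coordinates, so

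$$
E_z(W\mid O_k=*)=Q_r(|z|-z_k;m-1)\,E\{w(L)\mid O_k=*\}.
$$

This vanishes for $r=m$. For $r<m$ we have $d_r(m-1)\ge d_r/m$. Thus (A.6) gives

$$
\sum_k|E_zW-E_z(W\mid O_k=*)|\lesssim m^2d_r^{-1/2}E|w(L)|. \tag{A.10}
$$

Take $w(\ell)=d_r(\ell)/\mu_r$. Then $E_zW=Q_r(|z|)$, and (A.6) gives $E_zW^2\le(m+1)/\mu_r$. Hence $\mathcal N(Q_r)\lesssim m^2(n\mu_r)^{-1/2}$. The choice $W=0$ gives $\mathcal N(Q_r)\le\{(m+1)/d_r\}^{1/2}$. ∎

Below, $m^{O(1)}$ denotes a factor between $m^{-C}$ and $m^C$.

**Lemma 4.** *Write $x=r/m$ and $\bar\ell_r=E\{Ld_r(L)\}/\mu_r$.*

*(a) Uniformly in $0\le r\le m$, we have $d_r=m^{O(1)}e^{-mU(x)}$ and $\mu_r=m^{O(1)}e^{-mH(x)}$. Both $U$ and $H$ have modulus of continuity $O\{h\log(e/h)\}$.*

*(b) Uniformly for $x$ in a compact subset of $(0,1)$, as $m\to\infty$, we have $d_r\asymp e^{-mU(x)}$, $\mu_r\asymp e^{-mH(x)}$ and $\bar\ell_r/m=y(x)+o(1)$.*

*(c) The functions $U$ and $H$ vanish at zero and are strictly convex. On $(0,1)$,*

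$$
H'(x)=\log\frac{y(x)+x}{y(x)-x}>\log\frac{1+x}{1-x}=U'(x).
$$

*The function $H'-2U'$ is positive on $(0,x_*)$ and negative on $(x_*,1)$. Finally,*

$$
(H-U)(x_*)=1/c_*,\qquad(2U-H)(x_*)=\log\{4g(1-g)\}.
$$

*Proof.* We have $d_r(\ell)=\ell!(\ell+1)!/\{(\ell-r)!(\ell+r+1)!\}$. Stirling's formula gives the claims about $d_r$. For $r\le\ell\le m$, it also gives

$$
\Pr(L=\ell)\,d_r(\ell)=m^{O(1)}e^{-m\Phi(x,\ell/m)},\qquad\Phi(x,y)=y\log\frac yg+(1-y)\log\frac{1-y}{1-g}+yU(x/y). \tag{A.11}
$$

On $0\le x\le y\le1$, the function $\Phi$ is an affine function plus a linear combination of terms $u\log u$, with $u$ affine in $(x,y)$. It therefore has the stated modulus of continuity, as do $U$ and $\min_y\Phi(x,y)$. Also,

$$
\partial_y\Phi=\log\frac{(1-g)(y^2-x^2)}{gy(1-y)},\qquad\partial_y^2\Phi\ge4,
$$

$$
\Phi=y\,\partial_y\Phi+\log\frac{1-y}{1-g}+x\log\frac{y+x}{y-x}.
$$

The minimizer in $y$ solves $y^2-gy=(1-g)x^2$. It is therefore $y(x)$, and the minimum is $H(x)$. Summing (A.11) over $\ell$ proves (a).

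For $0<x<1$ we have $x<y(x)<1$. When $\ell/m$ is in a small fixed neighborhood of $y(x)$, the prefactor in (A.11) has exact order $m^{-1/2}$, and $\Phi(x,y)-H(x)\asymp\{y-y(x)\}^2$. The sum over that neighborhood thus has exact order $e^{-mH(x)}$. By strong convexity, the terms outside any fixed neighborhood are exponentially smaller. This proves (b).

The envelope theorem gives $H'(x)=U'(x/y)$, where $y=y(x)$. The ratio $x/y$ exceeds $x$. It is strictly increasing, because $(x/y)^2=(1-g/y)/(1-g)$. Since $2U'(x)=U'\{2x/(1+x^2)\}$, the sign of $H'-2U'$ is that of

$$
1+x^2-2y=\frac{(1-y)(1-g-y)}{1-g}.
$$

This changes sign at $y=1-g$, that is, at $x=x_*$. At that point

$$
U(x_*)=\log(2g)+x_*U'(x_*),\qquad H(x_*)=\log\frac g{1-g}+2x_*U'(x_*). \tag{A.12}
$$

These two identities complete the proof of (c). ∎

*Proof of Theorem 1.* By Lemma 4(a), $\rho_r^2=m^{O(1)}e^{-\mathcal E(r/m)}$, where

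$$
\mathcal E(x)=\max\{mU(x),\ \log n+m(2U-H)(x)\}.
$$

The second entry is at least the first exactly when $c(H-U)(x)\le1$.

If $c\le c_*$, the second entry is minimized at $x_*$ and equals $\mathcal E$ there. If $c>c_*$, Lemma 4(c) shows that $\mathcal E$ decreases on $[0,x_c]$ and increases on $[x_c,1]$. In both cases,

$$
\min_x\mathcal E(x)=2\kappa(c)\log n\le\mathcal E(0)=\log n.
$$

Restricting $x$ to $\{2/m,\dots,1\}$ changes the minimum by $O(\log m)$. The lower bound now follows from Lemma 3(a). The upper bound follows from Lemma 1, (A.7) and Lemma 3(b). ∎

### A.4 Below the critical cluster size

*Proof of Theorem 2(a).* Write $\sigma=4g(1-g)<1$. For the weight (4), both $E_zW_0$ and $E_z(W_0\mid O_k=*)$ lie in $[0,1]$. By (5),

$$
\|W_0\|_*\le\sigma^{-m/2}+m\lesssim\sigma^{-m/2},
$$

and Lemma 1 gives the upper bound.

For bounded $m$, the lower bound is Lemma 3(a) with $r=2$. We may therefore assume that $m$ is large.

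Let $\nu^\circ(z)=(2g-1)^{|z|}$ and $q^\circ=|\nu^\circ|/\|\nu^\circ\|_1$. Both are product measures. A computation in one coordinate gives

$$
\nu^\circ(0)=1,\qquad\chi(\nu^\circ;q^\circ)=\{4g(1-g)^2+4g^2(1-g)\}^m=\sigma^m.
$$

The norm $\|\nu^\circ\|_1$ is too large for Lemma 2 to cover the whole range of $c$. We reduce it by removing most polynomial degrees.

By (A.4), $\nu^\circ=\sum_r\nu^{(r)}$, where

$$
\nu^{(r)}=(2r+1)d_r\lambda_r\nu_r,\qquad\lambda_r=\sum_z\nu^\circ(z)Q_r(|z|).
$$

By (A.3) and the binomial theorem,

$$
\lambda_r=(2g)^m\sum_i\binom ri\binom{r+i}i\Big(\frac{1-2g}{2g}\Big)^i=(2g)^mP_r\Big(\frac{1-g}g\Big),
$$

where $P_r$ is the Legendre polynomial. Laplace's integral for $P_r$ gives $0<P_r(t)\le(t+\sqrt{t^2-1})^r$ for $t\ge1$. At $t=(1-g)/g$, the base of this power is $(1+x_*)/(1-x_*)=e^{U'(x_*)}$.

Let $U_*$ be the tangent line to $U$ at $x_*$. By (A.12), $0<\lambda_r\le e^{mU_*(x)}$, where $x=r/m$. Using (A.9), Lemma 4(a) and $U_*\le U$, we obtain

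$$
|\nu^{(r)}(0)|\le m^Ce^{-m(U-U_*)(x)},\qquad\chi(\nu^{(r)};q)\le m^Ce^{-m(H-2U_*)(x)},\qquad\|\nu^{(r)}\|_1^2\le m^Ce^{mU(x)}.
$$

By Lemma 4(c), the functions $U-U_*$ and $H-2U_*$ are strictly convex. Their minima are attained at $x_*$ and equal $0$ and $-\log\sigma$, respectively.

Fix a small $\delta>0$, and let $\nu$ be the sum of the $\nu^{(r)}$ with $|r/m-x_*|\le\delta$. For large $m$, this measure is balanced. The omitted terms have exponentially small total mass at zero, and $\chi(\nu^\circ-\nu;q)=o(\sigma^m)$. Together with (A.1), this gives

$$
\nu(0)\ge\tfrac12,\qquad\chi\{\nu;(q+q^\circ)/2\}\le8\sigma^m,\qquad\|\nu\|_1^2\le m^Ce^{mU(x_*+\delta)}.
$$

On the other hand,

$$
n\sigma^m=\exp\big[m\{U(x_*)+1/c-1/c_*\}\big],
$$

and $1/c-1/c_*$ is bounded below by a positive constant. For small enough $\delta$ and large $m$, we therefore have $\|\nu\|_1^2\le n\sigma^m$. Lemma 2 gives $R(n,m)\gtrsim(n\sigma^m)^{-1/2}$. ∎

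### A.5 Above the critical cluster size

The next lemma is a discrete counterpart of Stieltjes's bound on $P_{r+1}-P_{r-1}$ (Szegő, 1975, Chapter VII). Its proof uses a monotone quadratic form of the kind studied by Dombrowski and Nevai (1986).

**Lemma 5.** *For integers $1\le r\le\ell$ and $0\le u\le\ell$, let*

$$
\Lambda_r(u;\ell)=a_r^+(\ell)Q_{r+1}(u;\ell)-a_r^-(\ell)Q_{r-1}(u;\ell).
$$

*Then $\Lambda_r(u;\ell)^2\le4\ell^2(2r+1)/d_r(\ell)$.*

*Proof.* Put $t=\ell-2u$ and $\phi_r=\{(2r+1)d_r(\ell)\}^{1/2}Q_r(u;\ell)$. With $b_0=0$, the recurrence (A.5) becomes

$$
t\phi_r=b_{r+1}\phi_{r+1}+b_r\phi_{r-1},\qquad b_r=\Big[\frac{r^2\{(\ell+1)^2-r^2\}}{4r^2-1}\Big]^{1/2}\quad(r\ge1).
$$

Here $b_1>\dots>b_{\ell+1}=0$ and $\ell/2\le b_1\le\ell$. Let

$$
D_r=b_{r+1}\phi_{r+1}-b_r\phi_{r-1}=\{d_r(\ell)/(2r+1)\}^{1/2}\Lambda_r(u;\ell).
$$

For $0\le r<\ell$, the recurrence gives $D_r=2b_{r+1}\phi_{r+1}-t\phi_r$ and $D_{r+1}=t\phi_{r+1}-2b_{r+1}\phi_r$. Hence

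$$
D_{r+1}^2-D_r^2=(t^2-4b_{r+1}^2)(\phi_{r+1}^2-\phi_r^2). \tag{A.13}
$$

We show that $\Gamma_r=D_r^2+(4b_r^2-t^2)_+\phi_r^2$ is nonincreasing for $1\le r\le\ell$. If $|t|\le2b_{r+1}$, then (A.13) gives

$$
\Gamma_{r+1}=D_r^2+(4b_{r+1}^2-t^2)\phi_r^2\le\Gamma_r.
$$

If $|t|>2b_{r+1}$, use downward induction on $i=\ell,\dots,r+1$, starting from $\phi_{\ell+1}=0$. Whenever $|\phi_{i+1}|\le|\phi_i|$, the recurrence gives

$$
b_i|\phi_{i-1}|\ge(|t|-b_{i+1})|\phi_i|\ge b_i|\phi_i|.
$$

Thus $|\phi_{r+1}|\le|\phi_r|$, and (A.13) gives $\Gamma_{r+1}=D_{r+1}^2\le D_r^2\le\Gamma_r$.

Finally, $\phi_0=1$, $D_0=t$ and $|t|\le2b_1$, so (A.13) gives $\Gamma_1=4b_1^2$. Therefore $D_r^2\le4\ell^2$. ∎

*Proof of Theorem 2(b).* Here $m\asymp\log n$, and $x_c$ ranges over a compact subset of $(0,x_*)$. Fix an interval $[x_1,x_2]\subset(0,x_*)$ whose interior contains that set. Put

$$
r_0=\lfloor mx_c\rfloor,\qquad\zeta=m^{-1/2}n^{-\kappa(c)}.
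$$

By Lemma 4(b),

$$
d_r\asymp n\mu_r\asymp n^{-2\kappa(c)}\qquad\text{for }|r-r_0|\le1. \tag{A.14}
$$

Lemma 3(a) with $r=r_0$ gives $R(n,m)\gtrsim\zeta$.

For the upper bound, note that $2\kappa(c)=1+c(2U-H)(x_c)$ is bounded away from one, so $n^{-1/2}\lesssim\zeta$. By Lemma 1 and (A.7), it suffices to prove $\sum_rN_r\lesssim\zeta$.

Outside $[x_1,x_2]$ we have $\mathcal E(x)-\mathcal E(x_c)\gtrsim m$. By Lemma 3(b), those degrees contribute $o(\zeta)$. In the rest of the proof $x=r/m\in[x_1,x_2]$, and all $o(1)$ terms are uniform.

We first bound two combinations of $Q_{r-1}$ and $Q_{r+1}$. Apply Lemma 5 with $\ell=m$, use $\mathcal N(f)\le\max|f|$, and divide by $a_r^+(m)\asymp m^2$. This gives

$$
\mathcal N(Q_{r+1}-\gamma_rQ_{r-1})\lesssim(md_r)^{-1/2},\qquad\gamma_r=\frac{a_r^-(m)}{a_r^+(m)}=e^{U'(x)}+o(1). \tag{A.15}
$$

Next take the weight $W=d_r(L)\Lambda_r(K;L)/\mu_r$, interpreted as zero when $L<r$. The coefficients $a_r^\pm(\ell)$ are affine in $\ell$, and $a_r^+(r)=0$. Hence (A.8) yields

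$$
E_zW=a_r^+(\bar\ell_r)Q_{r+1}(|z|)-a_r^-(\bar\ell_r)Q_{r-1}(|z|).
$$

Lemma 5 gives $E_zW^2\lesssim m^3/\mu_r$. By (A.10), applied to each of the two terms of $W$, the second term of $\|W\|_*$ is $O(m^4d_r^{-1/2})$. This is $O(\mu_r^{-1/2})$, because $\mu_r/d_r$ is exponentially small in $m$. Dividing by $a_r^+(\bar\ell_r)\asymp m^2$ and using Lemma 4(b) and (c), we obtain

$$
\mathcal N(Q_{r+1}-\widetilde\gamma_rQ_{r-1})\lesssim(nm\mu_r)^{-1/2},\qquad\widetilde\gamma_r=\frac{a_r^-(\bar\ell_r)}{a_r^+(\bar\ell_r)}=e^{H'(x)}+o(1). \tag{A.16}
$$

Since $H'>U'$, the difference $\widetilde\gamma_r-\gamma_r$ is bounded away from zero. Subtract the two combinations at $r=r_0$, and again at $r=r_0+1$. By (A.14),

$$
N_{r_0-1}+N_{r_0}\lesssim\zeta. \tag{A.17}
$$

It remains to propagate this bound to the other degrees. Choose $\varrho<1$ strictly larger than the maxima of $e^{-U'}$ and $e^{2U'-H'}$ on $[x_1,x_2]$. This is possible by Lemma 4(c), because $x_2<x_*$. From (A.3), $d_{r+1}/d_{r-1}=e^{-2U'(x)}+o(1)$. Thus (A.15) and (A.16) give, respectively,

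$$
N_{r+1}\le\varrho N_{r-1}+C(d_r/m)^{1/2}\qquad(r\ge r_0),
$$

$$
N_{r-1}\le\varrho N_{r+1}+Cd_r(nm\mu_r)^{-1/2}\qquad(r<r_0).
$$

By Lemma 4(b) and (A.14), the last term in each line is $O(\zeta\varrho^{|r-r_0|/2})$. Sum each recursion over its range and use (A.17). The result is

$$
(1-\varrho)\sum_{x_1\le r/m\le x_2}N_r\lesssim\zeta,
$$

which completes the proof. ∎

### A.6 The remaining claims

*Proof of Corollary 1.* The sample mean of the default weight has root mean squared error at most $\mathcal N(f_0)$. This gives all the upper bounds.

For the lower bounds, take $\pi$ and a balanced $\nu$ as in (A.2). Both $\pi$ and $\pi+\nu$ are probability measures. Their masses at zero differ by $|\nu(0)|$, and their erased records have chi-squared divergence at most $1/(3n)$. Hence Lemma 2 holds for $R_0$, and the proofs above apply unchanged. ∎

*Proof of Remark 3.* Let $Z$ consist of independent Bernoulli$(p)$ variables. Then (A.3) gives $E\{Q_r(|Z|)\mid p\}=P_r(1-2p)$. By the orthogonality of the Legendre polynomials and (A.4),

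$$
d_r\nu_r(z)=\int_0^1P_r(1-2p)\,p^{|z|}(1-p)^{m-|z|}\,dp.
$$

Put $\omega=\frac13\min\{1,(n\mu_r)^{-1/2}\}$, $\nu=\omega d_r\nu_r$ and $\pi=(q+\delta_0)/2$. Since $|P_r|\le1$ on $[-1,1]$, these satisfy (A.2), by (A.9).

The two laws of $(Z,\xi)$ in Lemma 2 can now be generated as follows. Let $p=0$ with probability $1/2$, and let $p$ be uniform on $(0,1)$ otherwise. Given $p$, draw the entries of $Z$ as independent Bernoulli$(p)$ variables. Independently, draw a sign $\xi$ with mean $2s\omega P_r(1-2p)I(p>0)$. The cluster members are then independent and identically distributed given $(p,\xi)$.

The proof of Lemma 2 bounds the risk below by a constant times $\omega d_r/(m+1)$. Choose $r\ge2$ within distance two of $mx_*$. Lemma 4 and the assumption $mH(x_*)\le\log n$ give the stated bound. ∎
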